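# On the Mixing Time of Independent Metropolis-Hastings with Lipschitz Log-Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Independent Metropolis-Hastings (IMH) sampler corrects draws from an approximation of a target distribution, at a speed set by the importance weights. For strongly log-concave targets and locally Lipschitz log-weights, Grenioux et al. (2023) state that accuracy $\epsilon$ is reached from a $\beta$-warm start in $O(\log(2\beta/\epsilon))$ steps. We show that this statement is false in full generality, so it cannot be proved as printed. We replace it with a bound whose short proof combines one coupling with one application of the Prékopa–Leindler inequality. The new bound needs no smallness condition on the Lipschitz constant and has the optimal leading exponent. It implies the printed inequality, with the same constants and in every dimension, whenever $\beta/\epsilon\le 10^{18000}$.

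## 1 Introduction

A tractable approximation $q$ of a target density $\pi$, such as a normalizing flow, can serve as the proposal of an IMH sampler. The chain converges geometrically when the weight $w=\pi/q$ is bounded. A fitted proposal, however, may be accurate only where the target has most of its mass, which calls for guarantees under local assumptions.

The main theorem of Grenioux, Oliviero Durmus, Moulines and Gabrié (2023, Theorem 4.3) is a guarantee of this kind. Its derivation combines the $s$-conductance theorem of Lovász & Simonovits (1993), an isoperimetric inequality (Cousins & Vempala, 2014), a tail estimate (Dwivedi et al., 2018) and a three-set partition argument.

This note gives a simpler route to such a guarantee. It does not prove the theorem over its entire stated range, because the theorem fails on part of that range. Our results are the following:

- We prove a dimension-free mixing time bound under weaker hypotheses, without conductance or isoperimetry (Section 3.1).
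- We deduce the inequality of Grenioux et al. for all $\beta/\epsilon\le10^{18000}$, and beyond that range when the proposal is accurate enough (Section 3.2).
- We give a counterexample to the unrestricted statement. The same family of examples shows that our leading exponent cannot be lowered (Section 3.3).

## 2 Background

### 2.1 Independent Metropolis-Hastings

Let $\pi$ be a positive probability density on $\mathbb R^d$; the same letter denotes its distribution. Let $Q=\mathcal N(0,\sigma^2I_d)$, $\sigma>0$, have density $q$, and set $w=\pi/q$. From a state $x$, IMH draws $z\sim Q$ and moves there with probability $\mathrm{acc}(x,z)=\min(1,w(z)/w(x))$. Otherwise it stays at $x$. The resulting kernel $P$ leaves $\pi$ invariant.

We write
$$\tau_{\rm mix}(\mu,\epsilon)=\inf\{n\in\mathbb N:\|\mu P^n-\pi\|_{\rm TV}\le\epsilon\},\qquad \|\mu-\nu\|_{\rm TV}=\sup_{\mathsf A}|\mu(\mathsf A)-\nu(\mathsf A)|.$$
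A distribution $\mu$ is *$\beta$-warm* if $\mu\le\beta\pi$ as measures, which forces $\beta\ge1$.

### 2.2 The Prékopa–Leindler inequality

Beyond elementary probability, we use a single classical fact about Lebesgue integrals (see Bobkov & Ledoux, 2000, (1.1)). Let $\theta\in(0,1)$, and let $f,g,h\ge0$ be measurable functions on $\mathbb R^d$ such that $f(x)^\theta g(y)^{1-\theta}\le h(\theta x+(1-\theta)y)$ for all $x,y$. Then
$$\Big(\int f\Big)^{\theta}\Big(\int g\Big)^{1-\theta}\le\int h. \tag{1}$$

## 3 Corrected mixing rates for IMH

We keep the two assumptions of Grenioux et al. (2023). The first measures how well the proposal fits the target on the ball $\mathrm B(0,R)=\{x:\|x\|<R\}$.

**Assumption 3.1.** For each $R\ge0$, the function $\log w$ is $C_R$-Lipschitz on $\mathrm B(0,R)$ for some $C_R\ge 0$.

The second concerns the target alone and requires no smoothness.

**Assumption 3.2.** The potential $V=-\log\pi$ is minimal at $0$ and is $m$-strongly convex with $m>0$. That is, for all $x,y\in\mathbb R^d$ and $\theta\in[0,1]$,
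$$V(\theta x+(1-\theta)y)\le\theta V(x)+(1-\theta)V(y)-\tfrac m2\theta(1-\theta)\|x-y\|^2. \tag{2}$$

Under these assumptions, their Theorem 4.3 asserts the following for some numerical constants $C$ and $\alpha$. If $0<\epsilon<1$, $\mu$ is $\beta$-warm, and
$$C_R\le\frac{(\log2)\sqrt m}{32}\quad\text{for some}\quad R\ge C\sqrt d\,\max\Big(\sigma,\frac1{\sqrt m}\Big)\Big(1+\frac{|\log(\epsilon/\beta)|^\alpha}{d^{\alpha/2}}\Big), \tag{3}$$
then
$$\tau_{\rm mix}(\mu,\epsilon)\le128\log\Big(\frac{2\beta}\epsilon\Big)\max\Big(1,\frac{128^2C_R^2}{(\log2)^2\,m}\Big). \tag{4}$$

### 3.1 A coupling is enough to bound the mixing time

**Theorem 3.3** (Mixing time upper bound). *Suppose that Assumptions 3.1 and 3.2 hold. Let $0<\epsilon<1$, let $\mu$ be $\beta$-warm, and put $\ell=\log(8\beta/\epsilon)$. Take any*
$$R\ge2\max\Big(\sigma\sqrt d,\ \sqrt{(d+\ell)/m}\Big) \tag{5}$$
*and put $\kappa=C_R/\sqrt m$. Then*
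$$\tau_{\rm mix}(\mu,\epsilon)\le4\log\Big(\frac2\epsilon\Big)\exp\Big(\kappa\sqrt{2\ell}+\frac{\kappa^2}2\Big). \tag{6}$$

The proof is in Appendix A. Two chains that share their randomness and start with weights at most $M$ merge as soon as a rejection sampler with envelope $Mq$ would accept, which takes about $M$ steps. It then suffices to find a level $M$ that $w$ rarely exceeds under $\pi$, and (1) provides one. The Gaussian form of $Q$ is used only to get $Q(\mathrm B(0,R))\ge3/4$, so any positive proposal density with this property is covered.

Condition (5) follows from the radius condition in (3) with $C=4$ and $\alpha=1$. Indeed, that condition gives $R\ge4\sigma\sqrt d$ and $mR^2\ge16(d+2\log(\beta/\epsilon))\ge4(d+\ell)$. It is also met by the explicit radius of Grenioux et al. (2023, Corollary E.8), which is at least $2\sigma\sqrt d$ and at least $2(\sqrt d+\sqrt{\log(34\beta/\epsilon)})/\sqrt m$.

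**A Gaussian example.** Let $\pi=\mathcal N(0,I_d)$ and $\sigma=1+\lambda$ with $|\lambda|\le1/2$. Since $\nabla\log w(x)=(\sigma^{-2}-1)x$, we may take $C_R=R|\sigma^{-2}-1|$. The choice $R=2\max(\sigma,1)\sqrt{d+\ell}$ gives $\kappa\le12|\lambda|\sqrt{d+\ell}$. At fixed $\beta$ and $\epsilon$, an error $\lambda=O(d^{-1/2})$ of either sign therefore keeps the mixing time bounded. The condition $\lambda=O(1/d)$ of Grenioux et al. comes from a larger estimate of $C_R$.

### 3.2 The printed bound holds unless $\beta/\epsilon$ is very large

**Corollary 3.4** (Recovery of the printed constants). *In the setting of Theorem 3.3, suppose that $C_R\le(\log2)\sqrt m/32$. If $\beta/\epsilon\le10^{18000}$, or if $\kappa\sqrt{2\ell}\le3$, then (4) holds.*

This is a numerical comparison of (6) with (4), carried out at the end of Appendix A.

### 3.3 The printed bound fails in general

Let $c>0$ and $m\in(0,1)$, and put $b=c/(1-m)$. In any dimension, take $\sigma=1$ and
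$$\pi(x)=Z^{-1}q(x)\exp\Big(c\sqrt{b^2+x_1^2}\Big), \tag{7}$$
where $Z$ is the normalizing constant.

**Proposition 3.5** (Mixing time lower bound). *The target (7) satisfies Assumption 3.1 with $C_R=c$ for every $R$, and Assumption 3.2 with constant $m$. There is $k=k(c,m)>0$ such that, for all $\beta\ge2$ and $0<\epsilon\le1/4$, some $\beta$-warm $\mu$ has*
$$\tau_{\rm mix}(\mu,\epsilon)\ge k\exp\Big(c\sqrt{2\log(\beta/\epsilon)}\Big). \tag{8}$$
*For $c=1/50$ and $m=49/50$, one can take $k=1/9$.*

The proof is in Appendix B.

**Counterexample.** Take $c=1/50$ and $m=49/50$. Then $C_R=0.02<0.021<(\log2)\sqrt m/32$ for every $R$, so (3) holds whatever $C$ and $\alpha$ are. The maximum in (4) is less than $14$. Together, (4) and (8) would give
$$\tfrac19\exp\Big(\tfrac1{50}\sqrt{2\log(\beta/\epsilon)}\Big)\le1792\log(2\beta/\epsilon).$$
This is false for large $\beta/\epsilon$. At $\log(\beta/\epsilon)=720000$, the left side is $e^{24}/9>2.9\times10^9$ and the right side is below $1.3\times10^9$. The failure occurs both with $\beta=2$ fixed and with $\epsilon=1/4$ fixed, and enlarging the constants in (4) does not remove it.

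**Sharpness.** Given $\kappa>0$ and any $c\in(0,\kappa)$, choose $m=c^2/\kappa^2$, so that $C_R/\sqrt m=\kappa$. Letting $\beta\to\infty$ in (8) with $\epsilon=1/4$ shows that the coefficient $\kappa$ of $\sqrt{2\ell}$ in (6) cannot be replaced by a smaller number.

**Where the conductance argument breaks.** The proof of Theorem E.4 of Grenioux et al. (2023) equates $\|P(x,\cdot)-P(y,\cdot)\|_{\rm TV}$ with $\int|\mathrm{acc}(x,z)-\mathrm{acc}(y,z)|\,Q(\mathrm dz)$, and then bounds it by $C_R\|x-y\|$. This omits the atoms created by rejection. For $y\ne x$ we have $P(y,\{x\})=0$. The distance is therefore at least the rejection probability $P(x,\{x\})$, however close $y$ is to $x$.

## 4 Related Works

**IMH with unbounded weights.** Mengersen & Tweedie (1996) showed that essentially unbounded weights rule out geometric ergodicity. Proposition 3.5 quantifies this obstruction within the hypotheses (3), by the standard device of counting rejections (Roberts & Rosenthal, 2011).

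The coupling by shared randomness is also classical (Liu, 1996; Corcoran & Tweedie, 2002). Roberts & Rosenthal (2011) applied it to unbounded weights. Deligiannidis et al. (2024, Theorem 3.1) proved it maximal, and in doing so identified $\|P(x,\cdot)-P(y,\cdot)\|_{\rm TV}$ as the larger of the two rejection probabilities.

The result closest to our Lemma A.1 is due to Daeijavad & Asoodeh (2026). Using local contraction coefficients, they obtain essentially the same warm-start estimate, with a factor $\beta+1$ on the exponential term as well. The tail of $w$ also drives the bounds of Andrieu et al. (2022) and Brown (2026). We claim no novelty for Lemma A.1.

**Concentration of the weights.** Deriving concentration from (1) is an idea of Maurey (1991), developed for uniformly convex potentials by Bobkov & Ledoux (2000). Gopi et al. (2022, Theorem 4.1) use isoperimetry to compare two strongly log-concave densities whose log-ratio is Lipschitz, a result close to Lemma A.2. We apply Maurey's argument directly to the target and the proposal, both restricted to the ball. This avoids extending $\log w$ outside the ball or estimating its mean. Lemma A.3 is a standard tail bound that stands in for Lemma 1 of Dwivedi et al. (2018).

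**Locally Lipschitz log-weights.** We know of no earlier correction of (4). A mixing bound under the same smallness condition as in (3) is used by Chen & Biros (2026). We have not examined whether their conclusions are affected.

## 5 Conclusion

A Lipschitz condition on the log-weight over a large ball does give a dimension-free mixing time for strongly log-concave targets. At fixed $\kappa>0$ and $\epsilon\le1/4$, however, the worst case grows as $\exp\big((\kappa+o(1))\sqrt{2\log\beta}\big)$ rather than as $\log\beta$. The table summarizes the status of the printed bound, taking $C=4$ and $\alpha=1$ in (3).

| Regime, under (3) | Printed bound (4) | Bound (6) |
|---|---|---|
| $\beta/\epsilon\le10^{18000}$ | holds | holds |
| $\kappa\sqrt{2\ell}\le3$ | holds | holds |
| unrestricted $\beta$ and $\epsilon$ | false | holds, with sharp leading exponent |

## References

Andrieu, C., Lee, A., Power, S., and Wang, A. Q. Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. *Ann. Statist.*, 50, 2022.

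Bobkov, S. G. and Ledoux, M. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.*, 10:1028–1052, 2000.

Brown, A. Convergence of independence Metropolis-Hastings algorithms in high dimensions: iteration lengths, cutoff profiles, and diagnostic unreliability. arXiv:2610.34531, 2026.

Chen, Y. and Biros, G. Proximal-IMH: proximal posterior proposals for independent Metropolis–Hastings with approximate operators. arXiv:2602.21426, 2026.

Corcoran, J. N. and Tweedie, R. L. Perfect sampling from independent Metropolis-Hastings chains. *J. Statist. Plann. Inference*, 104:297–314, 2002.

Cousins, B. and Vempala, S. A cubic algorithm for computing Gaussian volume. In *SODA*, pp. 1215–1228, 2014.

Daeijavad, A. and Asoodeh, S. Local and global contraction principles for MCMC mixing. arXiv:2606.03033, 2026.

Deligiannidis, G., Jacob, P. E., Khribch, E. M., and Wang, G. On importance sampling and independent Metropolis–Hastings with an unbounded weight function. arXiv:2411.09514, 2024 (version of November 2026).

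Dwivedi, R., Chen, Y., Wainwright, M. J., and Yu, B. Log-concave sampling: Metropolis-Hastings algorithms are fast! In *COLT*, 2018.

Gopi, S., Lee, Y. T., and Liu, D. Private convex optimization via exponential mechanism. arXiv:2203.00263, 2022.

Grenioux, L., Oliviero Durmus, A., Moulines, É., and Gabrié, M. On sampling with approximate transport maps. In *ICML*, 2023. arXiv:2302.04763.

Liu, J. S. Metropolized independent sampling with comparisons to rejection sampling and importance sampling. *Stat. Comput.*, 6:113–119, 1996.

Lovász, L. and Simonovits, M. Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms*, 4:359–412, 1993.

Maurey, B. Some deviation inequalities. *Geom. Funct. Anal.*, 1:188–197, 1991.

Mengersen, K. L. and Tweedie, R. L. Rates of convergence of the Hastings and Metropolis algorithms. *Ann. Statist.*, 24:101–121, 1996.

Roberts, G. O. and Rosenthal, J. S. Quantitative non-geometric convergence bounds for independence samplers. *Methodol. Comput. Appl. Probab.*, 13:391–403, 2011.

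## A Upper bound on the mixing time

Throughout this appendix, Assumptions 3.1 and 3.2 hold, $R>0$, $\mathsf B=\mathrm B(0,R)$ and $\kappa=C_R/\sqrt m$.

**Lemma A.1** (Coupling). *Let $\mu$ be $\beta$-warm, $M>0$ and $\delta=\pi(w>M)$. For every $n\in\mathbb N$,*
$$\|\mu P^n-\pi\|_{\rm TV}\le(\beta+1)\delta+e^{-n(1-\delta)/M}.$$

*Proof.* Start one chain from $\mu$ and one from $\pi$. Drive both by the same independent draws $\xi_j\sim Q$ and $U_j\sim\mathrm{Unif}(0,1)$: at step $j$, a chain at $x$ moves to $\xi_j$ if $U_jw(x)\le w(\xi_j)$.

Let $T$ be the first $j$ with $U_jM\le w(\xi_j)$. It is geometric, with success probability $\int\min(q,\pi/M)\ge(1-\delta)/M$.

Every proposal before time $T$ has weight below $M$. A chain started in $\{w\le M\}$ is therefore still in that set at time $T-1$, so it accepts $\xi_T$. Hence the chains agree at time $n$ unless one of them starts in $\{w>M\}$ or $T>n$. These events have probabilities at most $\beta\delta+\delta$ and $e^{-n(1-\delta)/M}$. The coupling inequality concludes. ∎

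**Lemma A.2** (Large weights are rare in the ball). *Let $t>0$ and $M=e^{\kappa t+\kappa^2/2}/Q(\mathsf B)$. The set $\mathsf A=\mathsf B\cap\{w>M\}$ satisfies $\pi(\mathsf A)\le e^{-t^2/2}$.*

*Proof.* If $\kappa=0$, then $w=\pi(\mathsf B)/Q(\mathsf B)\le M$ on $\mathsf B$, and $\mathsf A$ is empty. Otherwise set $\theta=\kappa/(\kappa+t)$.

Take $x\in\mathsf A$ and $y\in\mathsf B$, and write $r=\|x-y\|$ and $z=\theta x+(1-\theta)y$. Assumption 3.1 gives $q(y)=\pi(y)/w(y)\le\pi(y)e^{C_Rr}/M$. Combining this with (2),
$$\pi(x)^\theta q(y)^{1-\theta}\le\Big(\frac{e^{C_Rr-m\theta r^2/2}}{M}\Big)^{1-\theta}\pi(z)\le\big(Q(\mathsf B)\,e^{-\kappa t/2}\big)^{1-\theta}\pi(z),$$
where the last step uses $C_Rr-m\theta r^2/2\le\kappa^2/(2\theta)=\kappa(\kappa+t)/2$.

Apply (1) with $f=\pi\mathbf 1_{\mathsf A}$, $g=q\mathbf 1_{\mathsf B}$, and $h$ equal to the right-hand side as a function of $z$. The factor $Q(\mathsf B)^{1-\theta}$ cancels, leaving
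$$\pi(\mathsf A)^\theta\le e^{-(1-\theta)\kappa t/2}=e^{-\theta t^2/2}.\qquad∎$$

**Lemma A.3** (Mass outside the ball). *We have $\pi(\mathsf B^c)\le2^de^{-3mR^2/8}$.*

*Proof.* Take $y=0$ in (2) and use $V(\theta x)\ge V(0)$. Dividing by $\theta$ and letting $\theta\to0$ gives $V(0)\le V(x)-m\|x\|^2/2$. Inserting this in (2) with $y=0$ and $\theta=1/2$ gives $V(x/2)\le V(x)-3m\|x\|^2/8$. Thus $\pi(x)\le e^{-3mR^2/8}\pi(x/2)$ on $\mathsf B^c$. Finally, $\int\pi(x/2)\,\mathrm dx=2^d$. ∎

**Proof of Theorem 3.3.** By (5) and Markov's inequality, $Q(\mathsf B)\ge1-\sigma^2d/R^2\ge3/4$. By (5) and Lemma A.3, $\pi(\mathsf B^c)\le2^de^{-3(d+\ell)/2}\le e^{-\ell}$.

Put $K=\exp(\kappa\sqrt{2\ell}+\kappa^2/2)$ and $M=K/Q(\mathsf B)\le4K/3$. Lemma A.2 with $t=\sqrt{2\ell}$ yields
$$\delta=\pi(w>M)\le2e^{-\ell}=\frac{\epsilon}{4\beta}\le\frac14.$$
Lemma A.1 then gives
$$\|\mu P^n-\pi\|_{\rm TV}\le\frac\epsilon2+\exp\Big(-\frac{9n}{16K}\Big).$$
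This is at most $\epsilon$ for $n=\lceil\frac{16}9K\log(2/\epsilon)\rceil$. Since $K\log(2/\epsilon)\ge\log2>1/2$, this $n$ is at most $4K\log(2/\epsilon)$. ∎

**Proof of Corollary 3.4.** Put $u=128\kappa/\log2\in[0,4]$, so that the maximum in (4) equals $\max(1,u^2)$. By (6) and $\beta\ge1$, it suffices to show that $K\le32\max(1,u^2)$.

If $\kappa\sqrt{2\ell}\le3$, then $K\le e^{3.001}<32$.

If $\beta/\epsilon\le10^{18000}$, then $\ell<41449$ and $\sqrt{2\ell}+\kappa/2<287.95+0.02<288$. Hence $K\le e^{288\kappa}=2^{9u/4}$. For $u\le1$, this is less than $32$. For $1\le u\le4$, we need $9u/4\le5+2\log_2u$. This holds at $u=1$ and at $u=4$, and therefore in between by concavity of the right-hand side. ∎

## B Chains started in the tail reject for a long time

**Proof of Proposition 3.5.** For the target (7), $\log w(x)=c\sqrt{b^2+x_1^2}-\log Z$, which is $c$-Lipschitz on $\mathbb R^d$. The Hessian of $V$ is diagonal. Its first entry is $1-cb^2(b^2+x_1^2)^{-3/2}\ge1-c/b=m$, and the others equal $1$. Since $V$ is also even, it is minimal at $0$. Both assumptions therefore hold. Moreover, the inequalities $1\le e^{c\sqrt{b^2+s^2}}\le e^{cb}(e^{cs}+e^{-cs})$ give
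$$1\le Z\le2e^{cb+c^2/2}. \tag{9}$$

Choose $a_0$ and $a$ such that $\pi(x_1\ge a_0)=1/\beta$ and $\pi(x_1\ge a)=4\epsilon/\beta$. Since $4\epsilon/\beta\le1/\beta\le1/2$, we have $a\ge a_0\ge0$. Let $\mu$ be $\pi$ conditioned on $\{x_1\ge a_0\}$, which is $\beta$-warm. The half-space $\mathsf H=\{x_1\ge a\}$ satisfies $\mu(\mathsf H)=4\epsilon$ and $\pi(\mathsf H)\le2\epsilon$.

From any $x\in\mathsf H$, the probability of accepting a proposal is at most
$$\int\frac{w(z)}{w(x)}\,Q(\mathrm dz)=\frac1{w(x)}\le Ze^{-ca}.$$
A chain started at $x$ thus rejects its first $n$ proposals with probability at least $1-nZe^{-ca}$. Consequently,
$$\mu P^n(\mathsf H)-\pi(\mathsf H)\ge4\epsilon(1-nZe^{-ca})-2\epsilon.$$
The right side exceeds $\epsilon$ for all $n<e^{ca}/(4Z)$, so $\tau_{\rm mix}(\mu,\epsilon)\ge e^{ca}/(4Z)$.

It remains to bound $a$ from below. The density of $x_1$ under $\pi$ at a point $s$ is at least $e^{-s^2/2}/(3Z)$. Integrating over $[a,a+1]$ gives $4\epsilon/\beta\ge e^{-(a+1)^2/2}/(3Z)$, whence
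$$\sqrt{2\log(\beta/\epsilon)}\le a+1+\sqrt{2\log(12Z)}.$$
This proves (8) with
$$k=\frac1{4Z}\exp\Big(-c\big(1+\sqrt{2\log(12Z)}\big)\Big).$$

For $c=1/50$ and $m=49/50$, we have $b=1$, and (9) gives $Z\le2.05$. Then $1+\sqrt{2\log(12Z)}<4$, so $k\ge e^{-0.08}/8.2>1/9$. ∎
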